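\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Res}{\operatorname*{Res}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{How many critical spikes exit the bulk?\\
Tail sums of Wishart eigenvalues at the phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a real Gaussian population have $r$ covariance eigenvalues placed at the
Baik--Ben Arous--P\'ech\'e threshold. As dimension and sample size grow in
proportion, the expected number of sample eigenvalues above the bulk edge tends to
$r/3+1/6+e_r$, where $e_r$ is an explicit one-dimensional integral and
$|e_r|<0.003$ for every $r$. For one spike the limit is $0.498$ and the integral
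is elliptic. The limit depends neither on the aspect ratio nor, at a regular edge,
on the rest of the population spectrum. It is obtained from an explicit formula for
the Laplace transform of the limiting mean eigenvalue measure, valid for real data
at every rank and throughout the critical window, which also yields the tail sums
of all positive orders.
\end{abstract}

\section{Introduction}

This paper computes the mean number of sample eigenvalues beyond the bulk edge, and
the associated tail sums, in a spiked covariance model whose spikes sit at the
phase transition. Our main interest is in real data.

Let $X$ be an $N\times n$ matrix with independent ${\rm N}_N(0,\Sigma)$ columns,
let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $n^{-1}XX^\top$, and let
$N/n\to\gamma>0$. Write $T_N$ for the number of $\lambda_i$ above the edge
$(1+\sqrt{N/n})^2$. For $\Sigma=I$, \citet{john17} found that
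\begin{equation}\label{eq:null}
 \E(T_N)\to c_0=\frac1{6\sqrt3\,\pi}+\frac5{36}\approx0.16952 .
\end{equation}
Now raise $r$ eigenvalues of $\Sigma$ above $1$. A spike larger than
$1+\sqrt\gamma$ produces a sample eigenvalue separated from the bulk, and a smaller
one does not \citep{bbp05,basi06}. If the spikes equal $1+\sqrt\gamma$, the leading
sample eigenvalues converge to the edge, and we may ask how many of them fall
outside it. Interlacing only places the limiting mean between $c_0$ and $c_0+r$.
We show that it is
\[
 c_r=\frac r3+\frac16+e_r,\qquad |e_r|\le\frac1{9\pi(r+1)(r+2)},
\]
with $e_r$ given exactly at \eqref{eq:er}. On average, then, about one critical
spike in three gets out, and \eqref{eq:null} is the first member of an almost
arithmetic sequence.

For complex data the critical regime is determinantal, with a kernel found by
\citet{bbp05}. For real data, \citet{blvi13,blvi16} proved that limit laws exist at
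every rank and characterized them by random operators and boundary value problems.
At rank one, \citet{mo12} obtained a formula for the law of the largest eigenvalue,
and \citet{gash19} extended the Feynman--Kac representation of \citet{gosh18} to
the spiked edge. At finite $N$, \citet{rkgz12} used supersymmetry to write the mean
density for general $\Sigma$ as a multiple integral, and \citet{wkg15} applied this
approach to separated outliers and regular edges. We know of no earlier explicit
formula for the limiting mean measure of the real model at general rank, nor of an
evaluation of $c_r$ for any $r\ge1$.

Section \ref{sec:complex} treats complex data, where the computation is short.
Section \ref{sec:real} contains the main result. Section \ref{sec:appl} draws some
consequences for counting spikes and for eigenvalue shrinkage.

\section{The complex Wishart case}\label{sec:complex}

The estimates of this section are all used again for real data, so we fix one
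setting for both. A general background spectrum costs nothing extra. Let $r\ge0$ be
fixed, and let $\Sigma$ have eigenvalues $\ell_1,\dots,\ell_r$ and
$\sigma_1,\dots,\sigma_{N-r}$, all positive and allowed to depend on $n$. As in
\citet{elka07}, define $\rho\in(0,1/\max\sigma_i)$ by
\[
 \sum_i\kappa_i^2=n,\qquad \kappa_i=\frac{\rho\sigma_i}{1-\rho\sigma_i},
\]
and put
\[
 \lambda_+=\frac{n+\sum_i\kappa_i}{n\rho},\qquad
 \eps=\rho\Big(n+\sum_i\kappa_i^3\Big)^{-1/3}.
\]
Here $\lambda_+$ is the bulk edge, $1/\rho$ is the critical spike value, and
$1/(n\eps)$ is the scale of edge fluctuations. We assume, as $n\to\infty$, that
\begin{equation}\label{eq:ass}
 N/n\ \text{ and }\ \max_i\kappa_i\ \text{ are bounded},\qquad
 \eps^{-1}(\ell_j^{-1}-\rho)\to w_j\in\mathbb R .
\end{equation}
If all $\sigma_i=1$ and $\gamma_N=(N-r)/n\to\gamma\in(0,\infty)$, the boundedness
conditions hold, and
\[
 \rho^{-1}=1+\sqrt{\gamma_N},\quad \lambda_+=(1+\sqrt{\gamma_N})^2,\quad
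 (n\eps)^{-1}\sim\sqrt\gamma\,(1+\sqrt\gamma)^{4/3}N^{-2/3}.
\]

Let $\lambda_i$ be the eigenvalues of $n^{-1}XX^*$, and from now on let
$T_N=\#\{i:\lambda_i>\lambda_+\}$. The mean measure at the edge and its Laplace
transform are
\[
 \nu_n=\E\sum_i\delta_{n\eps(\lambda_i-\lambda_+)},\qquad
 L_n(t)=\int e^{tx}\,\nu_n(dx),\quad t>0 .
\]
Both limits will be expressed through the function
\begin{equation}\label{eq:K}
 K(t,D)=\frac1{2\pi i}\int e^{t^3/3+t^2v+tv^2-vD}
 \prod_{j=1}^r\frac{v+t+w_j}{\sqrt{(v+w_j)^2-D}}\;dv .
\end{equation}
The path is an upward vertical line to the right of all the points
$-w_j\pm\sqrt D$, and each root is asymptotic to $v$ at infinity. Thus $K$ is entire
in $D$. We write $\omega=e^{2\pi i/3}$. Integrals from $\bar\omega$ to $\omega$ are
taken in the closed unit disc, avoiding the point $1$.

\begin{thm}\label{thm:complex}
Let the columns of $X$ be complex Gaussian with covariance $\Sigma$, and assume
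\eqref{eq:ass}.

\noindent(a) For each $t>0$, $L_n(t)\to K(t,0)/t$.

\noindent(b) If $w_1=\dots=w_r=0$, then
\[
 \E(T_N)\to\frac r3+\frac1{6\pi i}\int_{\bar\omega}^{\omega}
 \frac{\zeta^r}{(1-\zeta)^2}\,d\zeta .
\]
\end{thm}

Part (a) is in substance a statement about the kernel of \citet{bbp05}. We prove it
directly, by a contour integral of the type used by \citet{brhi97}.

\begin{proof}[Proof of (a)]
Rescale $\Sigma$ so that $\rho=1$. Then $\eps\asymp n^{-1/3}$, $\sigma_i\le1-c$ and
$\ell_j\to1$. Put
\[
 W=X^*X,\qquad \Lambda=n\lambda_+,\qquad s=\eps t,\qquad P(b)=\det(I+b\Sigma).
\]
The spectra of $W$ and $XX^*$ differ by $O(n)$ zeros, and $\Lambda\ge n$, so
\begin{equation}\label{eq:Ln}
 L_n(t)=e^{-\Lambda s}\,\E\tr e^{sW}+o(1).
\end{equation}
This and the estimates below are uniform for $t$ in compact subsets of $(0,\infty)$.

For $M=\operatorname{diag}(a_1,\dots,a_n)$ near zero,
$\E e^{-\tr MW}=\prod_j P(a_j)^{-1}$. The law of $W$ is unitarily invariant. In the
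Harish-Chandra--Itzykson--Zuber determinant, multiplication by $\tr e^{sW}$ replaces
one $a_i$ by $a_i-s$ and sums over $i$. Hence
\[
 \frac{\E\big(e^{-\tr MW}\tr e^{sW}\big)}{\E e^{-\tr MW}}
 =\sum_i\frac{P(a_i)}{P(a_i-s)}\prod_{j\ne i}\frac{a_i-s-a_j}{a_i-a_j}.
\]
Writing the right side as a sum of residues and letting $M\to0$ gives
\begin{equation}\label{eq:exactC}
 \E\tr e^{sW}=-\frac1s\oint\Big(\frac mb\Big)^n\frac{P(b)}{P(m)}\,\frac{dm}{2\pi i},
 \qquad b=m+s,
\end{equation}
over any circle about zero with $s<|m|<1/\|\Sigma\|$.

We describe the circle with a parameter $\delta\in[0,1/\eps]$, although only
$\delta=0$ is needed in this section. With $A=1+\sum_j|w_j|$, take
\begin{equation}\label{eq:circle}
 m=-Re^{-i\eps\theta},\qquad R=\frac{1-A\eps}{1+\eps\delta},\qquad
 |\theta|\le\pi/\eps .
\end{equation}
For fixed $\delta$ and $\theta$,
\[
 (m+1)/\eps\to v=A+\delta+i\theta,\qquad (b+1)/\eps\to u=v+t .
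\]
The factor coming from the background is
\[
 G=e^{-\Lambda s}\Big(\frac mb\Big)^n\prod_i\frac{1+b\sigma_i}{1+m\sigma_i}
 =\exp\int_m^b\phi,\qquad
 \phi(x)=-\frac nx+\sum_i\frac{\sigma_i}{1+x\sigma_i}-\Lambda .
\]
The definitions of $\lambda_+$, $\rho$ and $\eps$ say that
$\phi(-1)=\phi'(-1)=0$ and $\phi''(-1)=2\eps^{-3}$. Moreover $\phi/n$ and each of its
derivatives are bounded on $\{|x|\ge1/4,\ \re x\ge-1\}$. On the circle,
\[
 \re\phi(m)\le\phi(-R)-n(1-\cos\eps\theta)
 \le n\eps^2\{C(1+\delta)^2-c\theta^2\},
\]
and $|\phi'|\le Cn\eps(1+\delta+|\theta|)$ on $[m,b]$. Therefore
\begin{equation}\label{eq:G}
 G\to e^{(u^3-v^3)/3},\qquad |G|\le e^{C(1+\delta^2)-c\theta^2}.
\end{equation}
For the spikes we have, for large $n$,
\begin{equation}\label{eq:spike}
 \begin{gathered}
 \frac{1+x\ell_j}{\eps\ell_j}=\frac{x+1}\eps+w_j+o(1),\\
 |1+x\ell_j|\ge\eps/2\quad\text{if }\re x\ge-1+A\eps .
 \end{gathered}
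\end{equation}
Increasing $\theta$ traverses the circle clockwise. Dominated convergence in
\eqref{eq:exactC} now gives (a).
\end{proof}

Whenever $L_n(t)$ has a finite limit for all $t>0$, the continuity theorem for
moment generating functions applies to the measures $e^x\nu_n(dx)$. The limit is
then the Laplace transform of a measure $\nu$, and
\begin{equation}\label{eq:cont}
 \int\psi\,d\nu_n\to\int\psi\,d\nu
 \quad\text{if $|\psi(x)|\le Ce^x$ and $\psi$ is $\nu$-a.e.\ continuous.}
\end{equation}
The next lemma extracts $\nu(0,\infty)$ from the transform.

\begin{lem}\label{lem:inv}
Let $\nu$ be a positive measure with $\int e^{tx}\nu(dx)=F(t^{3/2})$ for $t>0$,
where $yF(y)$ is entire and $F(y)=a_{-1}/y+a_0+O(y)$ at zero. Suppose that
$F=F_1+F_2$, where
\begin{itemize}
\item[(i)] $F_1$ and $F_2$ are $O(e^{C|y|^2})$ at infinity and tend to zero along
the imaginary axis;
\item[(ii)] $F_1$ is even and entire;
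\item[(iii)] $F_2\to0$ at infinity, uniformly in some sector about the negative
real axis.
\end{itemize}
Then $\nu\{0\}=0$ and $\nu(0,\infty)=\{2a_0-F_1(0)\}/3$.
\end{lem}

\begin{proof}
We use two classical facts. A function analytic in a closed sector of opening
$\alpha$, of growth $O(e^{C|z|^p})$ with $p\alpha<\pi$, and bounded on both sides,
is bounded (Phragm\'en--Lindel\"of). If it also tends to zero along one side, then
it does so along every interior ray (Lindel\"of). By bounded convergence, its mean
modulus over large arcs of the sector then tends to zero.

The function $L(t)=F(t^{3/2})$ is bounded on $\re t=1$, and
\[
 \nu\{0\}=\lim_{T\to\infty}\frac1{2iT}\int_{1-iT}^{1+iT}L\,dt,\qquad
 \nu(0,\infty)+\tfrac12\nu\{0\}
 =\lim_{T\to\infty}\frac1{2\pi i}\int_{1-iT}^{1+iT}L\,\frac{dt}t .
\]
Between this line and the rays $\arg t=\pm\pi/3$ lie two sectors of opening
$\pi/6$, in which we may take $p=3$. So both paths can be moved to the rays, where
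$L\to0$. This gives $\nu\{0\}=0$ and, with $y=t^{3/2}$,
\[
 \nu(0,\infty)=\frac23\lim_{Y\to\infty}\frac1{2\pi i}\int_{-iY}^{iY}F(y)\,\frac{dy}y,
\]
the path passing to the right of zero. Moving it to the left of zero produces the
residue $a_0$. On the new path the even function $F_1$ contributes $-F_1(0)/2$.
For $F_2$ we close the path to the left. The sectors not covered by (iii) have
opening less than $\pi/2$, and there $p=2$. Hence $F_2$ contributes nothing.
\end{proof}

When all $w_j=0$, put $y=t^{3/2}$ and $k(y,\Delta)=t^{1/2}K(t,t^{1/2}\Delta)$. Then
\begin{equation}\label{eq:k}
 k(y,\Delta)=\frac1{2\pi i}\int\Big(1+\frac y\mu\Big)^r
 \Big(1-\frac{y\Delta}{\mu^2}\Big)^{-r/2}e^{y^2/3+y\mu+\mu^2-\mu\Delta}\,d\mu
\end{equation}
on a vertical line to the right of $\pm\sqrt{y\Delta}$. This formula makes $k$
entire in both variables.

\begin{lem}\label{lem:k}
(i) $|k(y,\Delta)|\le e^{C(1+|y|^2+|\Delta|^2)}$ everywhere. For $\Delta\ge0$, each
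of $|k|$, $|\partial_\Delta k|$ and $|\partial_y\partial_\Delta k|$ is at most
$e^{C(1+|y|^2)-\Delta^2/8}$.

\noindent(ii) For real $Y$ with $|Y|\ge1$ and $x\ge0$, we have
$|k(iY,2|Y|x^2)|\le Ce^{-cY^2(1+x^3)}$.

\noindent(iii) $k(0,\Delta)=e^{-\Delta^2/4}/(2\sqrt\pi)$ and $\partial_yk(0,0)=r/2$.
\end{lem}

\begin{proof}
For (i) take $\re\mu=1+|y|+|\Delta|/2$. If $\Delta\ge0$, then
$\re(\mu^2-\mu\Delta)=(1+|y|)^2-\Delta^2/4-(\im\mu)^2$. For (ii) take
$\re\mu=1+|Y|x$. The real part of the exponent is then at most
\[
 -(\im\mu+Y/2)^2-Y^2\big(\tfrac1{12}-x^2+2x^3\big)+2|Y|x+1 .
\]
Since $2x^3-x^2\ge-1/27$, the cubic in parentheses is at least $c(1+x^3)$. Both
lines are at distance at least $1$ from the branch points, so the algebraic factor
is polynomially bounded, and (i) and (ii) follow. Part (iii) uses a Gaussian
integral and $(2\pi i)^{-1}\int e^{\mu^2}d\mu/\mu=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complex}(b)]
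Here $F(y)=k(y,0)/y$, so $a_0=r/2$. For $y<0$, the substitution $\mu=yp$ gives
\[
 F(y)=-\frac1{2\pi i}\int_{\re p=-1/2}(1+1/p)^r\,e^{y^2S(p)}\,dp,\qquad
 S(p)=p^2+p+\tfrac13,
\]
with the line directed upward. On it $S$ is real, and is positive exactly between
its zeros $p_\pm=-1/2\pm i/\sqrt{12}$. Let $F_1$ be the contribution of
$[p_-,p_+]$, and let $F_2=F-F_1$. Lemma \ref{lem:k} and dominated convergence
verify the hypotheses of Lemma \ref{lem:inv}. The substitution $\zeta=1+1/p$ sends
$p_+$ to $\bar\omega$ and $p_-$ to $\omega$, so
\[
 F_1(0)=-\frac1{2\pi i}\int_{\bar\omega}^\omega\frac{\zeta^r}{(1-\zeta)^2}\,d\zeta .
\]
The result follows from \eqref{eq:cont}.
\end{proof}

\section{The real Wishart case}\label{sec:real}

We keep the notation of Section \ref{sec:complex}. Complex data involved $K(t,D)$
only at $D=0$. Real data involve all $D\ge0$.

\begin{thm}\label{thm:real}
Let the columns of $X$ be real Gaussian with covariance $\Sigma$, and assume
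\eqref{eq:ass}.

\noindent(a) For each $t>0$,
\begin{equation}\label{eq:L}
 L_n(t)\to L(t)=-t\int_0^\infty\frac{K(t,D)}{(D-t^2)^2}\,dD,
\end{equation}
where the path may pass on either side of $t^2$.

\noindent(b) The function $L$ continues analytically to $\re t>0$. For $q>0$ and
$x_0\in\mathbb R$,
\[
 (n\eps)^q\,\E\sum_{i=1}^N\Big[\lambda_i-\lambda_+-\frac{x_0}{n\eps}\Big]_+^q
 \to\frac{\Gamma(q+1)}{2\pi i}\int_{1-i\infty}^{1+i\infty}
 e^{-tx_0}L(t)\,\frac{dt}{t^{q+1}} .
\]

\noindent(c) If $w_1=\dots=w_r=0$, then $\E(T_N)\to c_r=r/3+1/6+e_r$, where
\begin{equation}\label{eq:er}
 e_r=\frac1{6\pi i}\int_{\bar\omega}^{\omega}\zeta^{r-1}
 \bigg[\frac1{(1-\zeta)^2}
 -\Big(\frac3{4-\zeta^3}\Big)^{r/2}\frac{2+\zeta}{2(1-\zeta)}\bigg]d\zeta
\end{equation}
satisfies $|e_r|\le\{9\pi(r+1)(r+2)\}^{-1}$. The limit is unchanged if the
threshold $\lambda_+$ is moved by $o(1/(n\eps))$.
\end{thm}

\textit{Remarks.}
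1. For $r=0$ the integrand in \eqref{eq:er} is $(1+\zeta)/(1-\zeta)^2$. This gives
$e_0=1/(6\sqrt3\pi)-1/36$ and recovers \eqref{eq:null}, without use of the Pfaffian
kernel.

2. For even $r$ the integrand is rational. For odd $r$ the integral is elliptic.
Integration along the radii to $\omega$ and $\bar\omega$ gives, for example,
\[
 c_1=\frac12+\frac1{6\sqrt3\,\pi}
 -\frac1{4\pi}\int_0^1\frac{(1-x)(2+x)}{(1+x+x^2)\sqrt{4-x^3}}\,dx\approx0.49791 .
\]
Table \ref{tab:c} lists further values. The cases $r=0,1$ and the bound in (c) show
that $|e_r|<0.003$ for all $r$.

\begin{table}[h]
\centering
\caption{Limits of $\E(T_N)$ with $r$ critical spikes, evaluated from Theorems
\ref{thm:complex} and \ref{thm:real}.}\label{tab:c}
\medskip
\begin{tabular}{cccc}
$r$ & complex & real, $c_r$ & $r/3+1/6$\\[4pt]
0 & 0.03063 & 0.16952 & 0.16667\\
1 & 0.30841 & 0.49791 & 0.50000\\
2 & 0.67807 & 0.83445 & 0.83333\\
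3 & 1.00179 & 1.16638 & 1.16667\\
4 & 1.32552 & 1.49981 & 1.50000\\
5 & 1.67221 & 1.83361 & 1.83333
\end{tabular}
\end{table}

The proof begins with a substitute for \eqref{eq:exactC}. Like \citet{rkgz12}, we
start from the mean of a ratio of determinants. Formula \eqref{eq:Z} below is a
version of their representation, for which we give an elementary derivation.
Converting it to a formula for $\E\tr e^{sW}$ leaves a nonsingular integral over
circles.

For $0<\xi<1$ put $a_\pm=m(1\mp\xi)$. With sums over all $N$ eigenvalues $\sigma$ of
$\Sigma$, spikes included, let
\[
 h_\pm=\sum\frac{\sigma}{(1+b\sigma)(1+a_\pm\sigma)}-\Lambda,\qquad
 h_0=\sum\frac{\sigma^2}{(1+b\sigma)^2(1+a_+\sigma)(1+a_-\sigma)},
\]
and set
\begin{gather*}
 Q_0=(b+1)(h_+h_--h_0)+h_++h_-,\\
 Q_1=(b+1)(h_++h_-)+2,\qquad Q_2=b+1,\\
 \Psi=\xi(1-\xi^2)^{(n-3)/2}\Big(\frac mb\Big)^{n-1}
 \frac{P(b)}{\sqrt{P(a_+)P(a_-)}} .
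\end{gather*}
The principal root of each linear factor of $P(a_\pm)$ is used.

\begin{lem}\label{lem:exact}
For real $X$, $n\ge3$ and $|s|<1/(2\|\Sigma\|)$,
\[
 e^{-\Lambda s}\,\E\tr e^{sW}=\sum_{j=0}^2(-\partial_s)^jI_j,\qquad
 I_j=e^{-\Lambda s}\int_0^1\!\!\oint\Psi Q_j\big|_{b=m+s}\,\frac{dm}{2\pi i}\,d\xi,
\]
over any circles about zero with $|s|<|m|<\{(1+\xi)\|\Sigma\|\}^{-1}$.
\end{lem}

\begin{proof}
We may take $\Sigma$ diagonal. For $z>0$,
\[
 \det(z+W)^{-1}=(2\pi)^{-n}\int_{\mathbb R^{n\times2}}
 e^{-\frac12\tr\Phi^\top(z+W)\Phi}\,d\Phi .
\]
The eigenvalues $a_\pm$ of $\Phi^\top\Phi$ have density proportional to
$|a_+-a_-|(a_+a_-)^{(n-3)/2}$. In terms of $(m,\xi)$, the image of
$(2\pi)^{-n}d\Phi$ is therefore
\[
 \frac1{(n-2)!}\,\xi(1-\xi^2)^{(n-3)/2}m^{n-1}\,d\xi\,dm,
\]
the constant being fixed by the case $W=0$.

Multiply by $\det(z'+W)$ and take expectations. Since $W$ is orthogonally invariant,
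we may replace $\Phi\Phi^\top$ by $\operatorname{diag}(a_+,a_-,0,\dots,0)$. The
exponential then supplies the factor $e^{-zm}\{P(a_+)P(a_-)\}^{-1/2}$. It also
changes the variances in the first two columns of $X$ from $\sigma$ to
$\sigma/(1+a_\pm\sigma)$.

For independent centered entries, the Cauchy--Binet formula writes
$\E\det(z'+X^\top X)$ as a sum over partial matchings of columns to rows. A matched
pair has its variance as weight, and an unmatched column has weight $z'$. If the
first two columns use a set $\mathcal I$ of rows, the other $n-2$ columns contribute
\[
 (n-2)!\,\Res_{b=0}\ b^{1-n}e^{z'b}\prod_{i\notin\mathcal I}(1+b\Sigma_{ii}).
\]
Summing over the choices for the first two columns, we obtain
\begin{equation}\label{eq:Z}
 \E\frac{\det(z'+W)}{\det(z+W)}
 =\int_0^\infty\!\!\int_0^1e^{-zm}\Res_{b=0}\ e^{z'b}\,\Psi\,Q(z')\,d\xi\,dm,
\end{equation}
where $Q(z')=(z'+\Lambda+h_+)(z'+\Lambda+h_-)-h_0$.

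Apply $\partial_{z'}+1$ and set $z'=z$. The left side becomes
$1+\E\tr(z+W)^{-1}$. On the right, $Q$ is replaced by
$(b+1)Q+Q'=\sum_jQ_j(z+\Lambda)^j$. Expand $e^{zb}=\sum_l z^lb^l/l!$. Only
$l\le n-2$ contributes to the residue, while $\Psi Q_j$ vanishes to order at least
$n-1$ at $m=0$. So $l$ integrations by parts replace $z^l$ by $\partial_m^l$,
without boundary terms. By Taylor's formula,
\[
 1+\E\tr(z+W)^{-1}=\sum_{j=0}^2(z+\Lambda)^j\int_0^\infty e^{-zx}H_j(x)\,dx,
\]
where $H_j(x)=\int_0^1\Res_{b=0}\big(\Psi Q_j|_{m=b+x}\big)\,d\xi$.

Integrate by parts again. The boundary terms form a polynomial in $z$, which must
equal $1$, as is seen by letting $z\to\infty$. Uniqueness of Laplace transforms
gives $\E\tr e^{-xW}=\sum_j(\partial_x+\Lambda)^jH_j(x)$ for $x>0$. For small $x$
the residue is an integral over a fixed circle $|m|<1/(2\|\Sigma\|)$, because
$P(b)Q_j$ is a polynomial in $b$. Both sides are then analytic in $x$. Put $x=-s$
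and deform the circles.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}(a) and (b)]
Again take $\rho=1$ and $s=\eps t$. In Lemma \ref{lem:exact} put $\xi=\eps\delta$ and
$D=\delta^2$, and use the circles \eqref{eq:circle}. Then $|a_\pm|\le1-A\eps$ and
$(a_\pm+1)/\eps\to v_\pm=v\pm\delta$. We have
\[
 e^{-\Lambda s}\Psi=\xi\,\frac bm\,G\,\widetilde G\,
 \prod_{j=1}^r\frac{1+b\ell_j}{\sqrt{(1+a_+\ell_j)(1+a_-\ell_j)}},
\]
in which the one new factor is
\[
 \widetilde G=(1-\xi^2)^{(n-3)/2}
 \prod_i\Big(1-\frac{\xi^2m^2\sigma_i^2}{(1+m\sigma_i)^2}\Big)^{-1/2}.
\]
For fixed $\delta$ and $\theta$,
$\log\widetilde G=-\frac12\xi^2m^2\phi'(m)+o(1)\to-vD$.

For a uniform bound, note that $|m|\le1/(1+\xi)$. Hence
$|\xi m\sigma_i/(1+m\sigma_i)|$ is at most $x_i=\xi\sigma_i/(1+\xi-\sigma_i)$, and
\[
 -\log(1-x_i^2)\le\frac{x_i^2}{1-x_i^2}
 =\frac{\xi^2\sigma_i^2}{(1+\xi)(1-\sigma_i)\{1-\sigma_i+\xi(1+\sigma_i)\}}
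 \le\frac{\xi^2\kappa_i^2}{(1+\xi)^2}.
\]
Since $\sum\kappa_i^2=n$, it follows that
\begin{equation}\label{eq:Gt}
 \log|\widetilde G|\le-\frac{(n-3)\xi^2}2+\frac{n\xi^2}{2(1+\xi)^2}
 \le\frac32-\frac38n\xi^3\le\frac32-c\delta^3 .
\end{equation}

Introduce
\[
 f(x)=\frac{x^3}3+\sum_j\log(x+w_j),\qquad g=f',\qquad
 \mathcal E=e^{f(u)-f(v_+)/2-f(v_-)/2},
\]
so that $\mathcal E$ is the integrand of \eqref{eq:K}. By \eqref{eq:G},
\eqref{eq:spike} and \eqref{eq:Gt}, $e^{-\Lambda s}\Psi/\xi$ tends to $\mathcal E$
and is bounded by $Ce^{-c\delta^3-c\theta^2}$.

At $b=a_\pm=-1$, the background part of the sum in $h_\pm$ equals
$\sum\kappa_i(1+\kappa_i)=\Lambda$. Its two partial derivatives there equal
$-\sum\kappa_i^2(1+\kappa_i)=-\eps^{-3}$. The background part of $h_0$ is $O(n)$.
Using \eqref{eq:spike} for the spikes, and square brackets for divided differences,
we get
\begin{align*}
 \eps^2h_\pm&\to-(u+v_\pm)+\sum_j\frac1{(u+w_j)(v_\pm+w_j)}=-g[u,v_\pm],\\
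 \eps^4h_0&\to\sum_j\frac1{(u+w_j)^2(v_++w_j)(v_-+w_j)}=-g[u,u,v_+,v_-].
\end{align*}
The left sides are $O(1+\delta+|\theta|)$, as is $(b+1)/\eps$. Also
$\xi\,d\xi\,|dm|=\frac12\eps^3R\,dD\,d\theta$. Thus $I_0=O(1)$, $I_1=O(\eps^2)$ and
$I_2=O(\eps^4)$, locally uniformly in $t$, and by dominated convergence
\begin{equation}\label{eq:raw}
 \begin{gathered}
 I_0\to-\frac12\int_0^\infty dD\int uB\,\mathcal E\,\frac{dv}{2\pi i},\\
 B=g[u,v_+]\,g[u,v_-]+g[u,u,v_+,v_-].
 \end{gathered}
\end{equation}
As $\partial_s=\eps^{-1}\partial_t$, Lemma \ref{lem:exact} and \eqref{eq:Ln} show
that $L_n$ converges to this continuous limit in the sense of distributions on
$(0,\infty)$. The $L_n$ are convex, so the convergence is also pointwise.

To simplify \eqref{eq:raw} we show that $B\mathcal E$ is a divergence. Put
\[
 J=t^2-D=(u-v_+)(u-v_-),\quad
 \alpha=g(u)-\tfrac12g(v_+)-\tfrac12g(v_-),\quad \beta=g[v_+,v_-].
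\]
Then $g(u)-g(v_\pm)=\alpha\mp\delta\beta$ and $g[u,v_+,v_-]=(\alpha-t\beta)/J$.
Differentiating the last expression in $u$ gives $g[u,u,v_+,v_-]$, and so
\[
 B=\frac{\alpha^2-D\beta^2+g'(u)-\beta}J-\frac{2t(\alpha-t\beta)}{J^2}.
\]
At fixed $t$ we have $\partial_v\mathcal E=\alpha\mathcal E$ and
$\partial_D\mathcal E=-\beta\mathcal E/2$. From
$4D\partial_D^2=\partial_\delta^2-2\partial_D$ we also get
\[
 (\partial_v^2-4D\partial_D^2)\mathcal E=\{\alpha^2-D\beta^2+g'(u)-\beta\}\mathcal E .
\]
Since $\partial_D(D/J)=t^2/J^2$, these relations combine to give
\[
 B\mathcal E=\partial_v\Big(\frac{\partial_v\mathcal E}J-\frac{2t\mathcal E}{J^2}\Big)
 -4\,\partial_D\Big(\frac{D\,\partial_D\mathcal E}J\Big).
\]
Multiply by $u$ and integrate in $v$, on a line held fixed locally in $D$:
\[
 \int uB\,\mathcal E\,\frac{dv}{2\pi i}
 =\frac{2tK(t,D)}{J^2}
 -4\,\partial_D\Big(\frac DJ\,\partial_D\!\int u\,\mathcal E\,\frac{dv}{2\pi i}\Big).
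\]
The left side is analytic at $D=t^2$, so the $D$-path in \eqref{eq:raw} may be
indented there on either side. The last term then integrates to zero, because the
expression in parentheses vanishes at $D=0$ and at infinity. This proves (a).

Part (b) follows from \eqref{eq:cont}, Fubini's theorem and the identity
\[
 x_+^q=\frac{\Gamma(q+1)}{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{tx}\,\frac{dt}{t^{q+1}}.
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}(c)]
We apply Lemma \ref{lem:inv}. By \eqref{eq:L} and \eqref{eq:k},
$L(t)=F(t^{3/2})$ with
\[
 F(y)=-\int_0^\infty\frac{k(y,\Delta)}{(\Delta-y)^2}\,d\Delta .
\]
The integral is analytic off $[0,\infty)$. Its boundary values on $(0,\infty)$
correspond to the two indentations in (a), and so they agree. Hence $F$ is analytic
for $y\ne0$. Keep the path at distance at least $\min(1,|y|)/2$ from $y$. Lemma
\ref{lem:k}(i) then shows that $F=O(1/|y|)$ at zero and $F=O(e^{C|y|^2})$ at
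infinity. By Lemma \ref{lem:k}(ii), $F\to0$ along the imaginary axis.

For $y<0$, integration by parts gives
\[
 F(y)=\frac{k(y,0)}y-\int_0^\infty\frac{\partial_\Delta k(y,\Delta)}{\Delta-y}\,d\Delta .
\]
As $y\uparrow0$, we may replace $\partial_\Delta k(y,\Delta)$ by
$-\Delta e^{-\Delta^2/4}/(4\sqrt\pi)$ at a cost of $O(|y|\log(1/|y|))$. The integral
therefore tends to $-1/4$, and
\begin{equation}\label{eq:a0}
 a_0=\frac r2+\frac14 .
\end{equation}

Next we split $F$. Still with $y<0$, substitute $\mu=yp$ and $\Delta=yz$:
\[
 F(y)=\frac1{2\pi i}\int_{\re p=-1/2}dp\int_0^{-\infty}
 \frac{(1+1/p)^r}{(1-z/p^2)^{r/2}(1-z)^2}\;e^{y^2\{S(p)-pz\}}\,dz .
\]
For fixed $z<0$ the integrand is analytic in $\re p<0$. Keep the segment
$[p_-,p_+]$, and bend the rest of the line onto the rays
$p_\pm+e^{\pm7\pi i/10}\mathbb R_+$. The factor $e^{y^2p^2}$ decays throughout this
deformation. On the new path $|\arg(-p)|\le3\pi/10$, and on its two rays
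$|\arg(-S(p))|\le2\pi/5$.

For each $p$ on the new path, rotate the $z$-ray until $pz>0$. During the rotation
$\re(pz)>0$, $\re z<0$ and $|\arg(-z/p^2)|\le9\pi/10$. So no singularity is met, and
the algebraic factor stays bounded.

Let $F_1$ be the contribution of the compact piece on which $p\in[p_-,p_+]$ and
$0\le pz\le S(p)$. There $S(p)-pz$ lies in $[0,1/12]$ and is positive almost
everywhere. Thus $F_1$ is even, entire and $O(e^{|y|^2})$, and it tends to zero
along the imaginary axis. On the remaining piece, $|\arg(pz-S(p))|\le2\pi/5$. Its
contribution $F_2$ therefore converges in the sector $|\arg(-y)|\le\pi/40$, and
tends to zero uniformly there by dominated convergence.

The hypotheses of Lemma \ref{lem:inv} are now verified. With \eqref{eq:cont} and
\eqref{eq:a0} it gives $\E(T_N)\to r/3+1/6+e_r$, where $e_r=-F_1(0)/3$. Since
$\nu\{0\}=0$, the threshold may be moved by $o(1/(n\eps))$.

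It remains to evaluate $F_1(0)$. In the variables $\zeta=1+1/p$ and $\chi=z/p^2$,
\begin{equation}\label{eq:double}
 e_r=-\frac1{6\pi i}\int_{\bar\omega}^\omega d\zeta\int_0^{(\zeta^3-1)/3}
 \frac{\zeta^r(1-\chi)^{-r/2}}{\{(1-\zeta)^2-\chi\}^2}\,d\chi,
\end{equation}
where $\zeta$ follows the unit circle through $-1$. Put
\[
 U=\frac\zeta{\sqrt{1-\chi}},\qquad V=\frac{1-\chi}{(1-\zeta)^2-\chi}.
\]
Differentiation gives
\[
 dV\wedge\frac{dU}U=-\frac{d\zeta\wedge d\chi}{\{(1-\zeta)^2-\chi\}^2},
\]
so the two-form in \eqref{eq:double} is $-d(VU^{r-1}dU)$. By Stokes' theorem,
\[
 e_r=\frac1{6\pi i}\bigg(\int_{\chi=0}-\int_{\chi=(\zeta^3-1)/3}\bigg)VU^{r-1}\,dU,
\]
with both curves running from $\zeta=\bar\omega$ to $\zeta=\omega$. On the first
curve the integrand is $\zeta^{r-1}(1-\zeta)^{-2}d\zeta$. On the second,
\[
 U=\zeta\Big(\frac3{4-\zeta^3}\Big)^{1/2},\quad
 V=\frac{4-\zeta^3}{(1-\zeta)(4-2\zeta+\zeta^2)},\quad
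 \frac{dU}U=\frac{(8+\zeta^3)\,d\zeta}{2\zeta(4-\zeta^3)} .
\]
As $8+\zeta^3=(2+\zeta)(4-2\zeta+\zeta^2)$, we arrive at \eqref{eq:er}.

For the bound, return to \eqref{eq:double}. On the $\chi$-segment,
$\{(1-\zeta)^2-\chi\}/(1-\zeta)$ is a convex combination of $1-\zeta$ and
$(4-2\zeta+\zeta^2)/3$. Both have positive real part in the unit disc, as does
$1-\chi$. The inner integral is thus analytic in the disc, and we may move the outer
path to the radii $\zeta=x\omega^{\pm1}$, $0\le x\le1$. There $\chi\le0$ and
$|(1-\zeta)^2-\chi|\ge|1-\zeta|^2=1+x+x^2$. Hence
\[
 |e_r|\le\frac1{9\pi}\int_0^1\frac{x^r(1-x^3)}{(1+x+x^2)^2}\,dx
 \le\frac1{9\pi(r+1)(r+2)} .\qedhere
\]
\end{proof}

\section{Application to covariance estimation}\label{sec:appl}

We return to real data with all $\sigma_i=1$. Write $\lambda(c)=(1+\sqrt c)^2$, and
count the eigenvalues above $\lambda(N/n)$. This threshold differs from $\lambda_+$
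by $O(1/n)$, which Theorem \ref{thm:real}(c) allows.

\textit{Counting spikes.} The count $T_N$ is a simple estimate of the number of
spikes. Couple all covariances by writing $W=Z^\top\Sigma Z$, with $Z$ standard
Gaussian. Raising one eigenvalue of $\Sigma$ from $1$ to $1+\sqrt{N/n}$ adds a
positive rank one matrix to $W$, and so increases $T_N$ by $0$ or $1$. Consequently
\[
 \Pr(\text{the $r$th critical spike raises the count})\to c_r-c_{r-1}.
\]
For $r=1,2,3,4$ these limits are $0.3284$, $0.3365$, $0.3319$ and $0.3334$.

More generally, suppose that $\Sigma$ has $k$ spikes of arbitrary size and $r$
further spikes no larger than $1+\sqrt{N/n}$. Deleting the rows of the first $k$
lowers the count by at most $k$. Raising the other $r$ to the threshold cannot lower
it. Therefore
\[
 \limsup\E(T_N)\le k+c_r ,
\]
and for $k=0$ the bound is attained. Interlacing and \eqref{eq:null} alone give
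$k+r+c_0$.

\textit{Shrinkage.} The estimators $\hat\Sigma_\eta$ of \citet{dgj18} replace each
$\lambda_i$ by $\eta(\lambda_i,N/n)$. Suppose that $\eta(\lambda,c)=1$ for
$\lambda\le\lambda(c)$, and that $1\le\eta(\lambda,c)\le C\lambda$ otherwise.
Suppose also that $\eta(\lambda,c)\to\eta_+$ as
$(\lambda,c)\to(\lambda(\gamma),\gamma)$ with $\lambda>\lambda(c)$. With $r$
critical spikes and $q>0$, we then have
\[
 \E\sum_{i=1}^N[\eta(\lambda_i,N/n)-1]^q\to(\eta_+-1)^q\,c_r .
\]
Indeed, above the threshold the summand converges uniformly for bounded values of
$x=n\eps(\lambda_i-\lambda_+)$. It is $O(1+|x|^q)$, so the bound $L_n(1)=O(1)$
controls the rest of the sum.

For a continuous shrinker the limit is zero. The optimal rule for operator norm
loss jumps to $\eta_+=1+\sqrt\gamma$ at the edge \citep[Section 4]{john17}. For this
rule $\E\tr(\hat\Sigma_\eta-I)\to\sqrt\gamma\,c_r$, whereas
$\tr(\Sigma-I)\to\sqrt\gamma\,r$.

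\section{Final Remarks}

The fraction one third has a heuristic explanation. For large $r$, the function
$u^3/3+r\log u$ has saddle points at $r^{1/3}e^{\pm i\pi/3}$. Each further spike
multiplies the integrand by $u$. This turns the phase at the saddle by $\pi/3$,
while one eigenvalue corresponds to a turn of $\pi$.

Our results concern means, with $r$ fixed and Gaussian data. They leave open the
variance of $T_N$, and the range of $r=r(n)$ over which
$\E(T_N)=r/3+1/6+o(1)$ persists. For general $\beta$, the two cases treated here
suggest that the limiting mean is $r/3+(2-\beta)/(6\beta)+o(1)$ as $r\to\infty$.
We have not proved this.

\end{document}
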